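# Private Online Convex Learning Against Adaptive Adversaries with Leading Regret Independent of ε, in Full-information and Bandit Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in $p$ dimensions under pure $\epsilon$-differential privacy, with $0<\epsilon\le1$ and a known horizon $T$. The adversary is adaptive: it chooses each cost function after seeing all earlier actions, but not the current one.

For Lipschitz convex costs on a bounded domain with full information, we obtain expected regret
$$O(\sqrt T)+\tilde O\big((p^{3/2}T^{1/4}+p^{7/2})/\epsilon\big).$$
For bounded convex costs with bandit feedback, we obtain
$$\tilde O\big(p^{5/2}\sqrt T+(p^{3}T^{1/4}+p^{11/2})/\epsilon\big).$$
Neither result assumes smoothness or strong convexity. In both, the coefficient of $\sqrt T$ is independent of $\epsilon$. In the first, it is also independent of the dimension.

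The algorithm cancels, in expectation, the part of the tree-aggregation noise that an adaptive adversary can exploit. It hides this cancellation in its own exploration noise. We bound regret only and do not analyze running time.

## 1 Introduction

A learner picks points $w_1,\dots,w_T$ from a compact convex set $\mathcal C\subset\mathbb R^p$ and pays $f_t(w_t)$, where each $f_t$ is continuous and convex. After round $t$ it sees either the function $f_t$ (*full information*) or only the number $f_t(w_t)$ (*bandit feedback*). Its performance is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^T f_t(w).$$
An *oblivious* adversary fixes the costs in advance. An *adaptive* adversary may let $f_t$ depend on $w_1,\dots,w_{t-1}$. We bound $\mathbb E[\mathrm{Regret}(T)]$, with the minimum inside the expectation.

**Definition 1.** A learner is *$\epsilon$-differentially private* if replacing one function in the cost sequence changes the probability of every event about $(w_1,\dots,w_T)$ by a factor of at most $e^\epsilon$.

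**Previous work.** Thakurta and Smith [TS13] gave private learners for this model by passing gradients through tree-based aggregation [DNPR10, CSS11]. They asked whether $1/\epsilon$ can be moved into a lower-order term of the regret, and whether a bandit algorithm's own randomness can supply privacy. They also doubted that explicit dependence on the dimension can be avoided for general convex costs.

Additive bounds have since been found for costs that do not depend on the learner's noise. Agarwal and Singh [AS17] treat linear costs, and [AFKT23, AKST23, AKLT24, Sub26] treat convex costs against oblivious adversaries.

Against adaptive adversaries, the published bounds we know of for general convex costs keep $\epsilon$ in the leading term [TS13, KMS+21]. The same holds for the private bandit convex optimization bounds of [TS13, ENV21]. For multi-armed bandits, Asi, Raman and Talwar [ART25] improve the dependence on $\epsilon$ against oblivious adversaries and leave the adaptive case open.

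Adaptivity is a real obstacle. With at least $2T$ experts, it forces private regret $\tilde\Omega(\min\{T,\sqrt T/\epsilon\})$ [AFKT23, LY26]. So one cannot obtain our bounds by finely discretizing $\mathcal C$ and applying a general guarantee for experts.

**Our results.** We answer both questions of [TS13] affirmatively for adaptive adversaries, pure privacy and nonsmooth convex costs. In the table, the Lipschitz constant, the diameter and the bound on the costs equal one.

| Feedback | Source | Adversary | Privacy | Regret |
|---|---|---|---|---|
| Full | [TS13] | adaptive | pure | $\tilde O(\sqrt{pT}/\epsilon)$ |
| Full | [KMS+21] | adaptive | approximate | $\tilde O(p^{1/4}\sqrt{T/\epsilon})$ |
| Full | [AKLT24] | oblivious | approximate | $\tilde O(\sqrt T+\sqrt p\,T^{1/3}/\epsilon^{2/3})$ |
| Full | [Sub26] | oblivious | pure | $\tilde O(p^2\sqrt T+p^5/\epsilon)$ |
| Full | **Theorem 5** | adaptive | pure | $O(\sqrt T)+\tilde O((p^{3/2}T^{1/4}+p^{7/2})/\epsilon)$ |
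| Bandit | [TS13] | adaptive | pure | $\tilde O(pT^{3/4}/\epsilon)$ |
| Bandit | **Theorem 6** | adaptive | pure | $\tilde O(p^{5/2}\sqrt T+(p^3T^{1/4}+p^{11/2})/\epsilon)$ |

The leading term of Theorem 5 is optimal up to an absolute constant, even without privacy. Some dependence on $p/\epsilon$ is needed already in offline learning [BST14], but it need not multiply $\sqrt T$. The leading term of Theorem 6 matches, up to logarithms, Lattimore's nonprivate bound [Lat20]. We do not claim that the exponent $5/2$ or the terms containing $\epsilon$ are optimal.

**Techniques.** Tree noise persists over many rounds, so an adaptive adversary can learn it and align the gradients with it. We play the usual noisy iterate in half of the rounds. In the other half we play its reflection about a secret iterate from which the exploitable noise has been removed. The first-order errors cancel, and Gaussian exploration conceals the secret iterate.

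Exploration is expensive when the costs have kinks. However, the curvature that makes it expensive also raises the cost of most competitors. We capture this effect with a convex lower model of the form $\langle a,x\rangle+\|Ax+b\|$. We then explore at a scale where the gain against competitors pays for the exploration.

Several ingredients come from earlier work:

- One-point gradient estimates are due to [FKM05].
- Lower models built from Gaussian estimates of gradients and Hessians appear in [LG23, FHLM24].
- Phases paid for by negative regret appear in [HL16, BLE17]. Our discounting is a form of the increasing learning rate of [BLE17].
- Regularized exponential weights were used for private online optimization in [AKST23].
- Our second counter combines Haar-basis noise [XWG11] with Huber noise [GMTK22].

## 2 Private Online Learning: Full-information Setting

Assume that the costs are $L$-Lipschitz and that $\mathcal C$ has diameter $D$. Rescale so that $L=D=1$. Passing to the affine hull, assume that $\mathcal C$ has nonempty interior. Vector norms are Euclidean, and $\tilde O$ hides powers of $\ell$, where
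$$\ell=\ln(epT),\qquad \kappa=10\sqrt\ell,\qquad P=\lceil p\ell\rceil,\qquad n=\lceil T/P\rceil .$$
If $T<P$, playing a fixed point meets all our bounds. We therefore assume $T\ge P$, so that $n\le 2T/P$.

### 2.1 Two Protocols for Partial Sums

The first protocol is the *tree* of [TS13]. It receives at most $2T$ vectors in $\mathbb R^k$ of norm at most $\Delta$. Let $h=\lceil\log_2 2T\rceil+1$. When a dyadic block of inputs is complete, the tree releases the block's sum plus fresh noise of density proportional to $\exp(-\epsilon\|z\|/(6\Delta h))$. It estimates a partial sum by adding at most $h$ released blocks.

**Fact 2.** *Changing one input changes the joint density of the released blocks by a factor of at most $e^{\epsilon/3}$. Outside an event of probability $O(T^{-3})$, every noise vector and every estimation error has norm $O(k\Delta\ell^3/\epsilon)$.*

The second protocol, the *white counter*, has much larger errors, but they are nearly independent across rounds. Let $\tau$ be a power of two, and let $z_1,\dots,z_\tau\in\mathbb R^p$ have norm at most $\Delta$. Before receiving $z_i$, the counter releases $\sum_{j<i}z_j+\omega\xi_i$, where $\omega$ is a scale parameter.

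**Lemma 3.** *There is a distribution for $(\xi_1,\dots,\xi_\tau)$ with two properties.*

1. *It is within total variation distance $p\tau e^{-\kappa^2/2}$ of $\tau$ independent $N(0,I_p)$ vectors.*
2. *If $\omega\ge18\kappa\sqrt{p\tau}\,\Delta/\epsilon$, changing one input changes the density of any initial segment of the releases by a factor of at most $e^{\epsilon/3}$.*

Both statements are proved in Appendix A.

### 2.2 Lower Models

For a triple $s=(a,A,b)\in\mathbb R^p\times\mathbb R^{p\times p}\times\mathbb R^p$, write
$$m_s(x)=\langle a,x\rangle+\|Ax+b\|,\qquad |s|=\|a\|+\|A\|_F+\|b\|.$$
Lemma 7 in Appendix C supplies absolute constants $r,\theta,\delta\in(0,1)$ and $K\ge1$, with $\theta\le r/4$ and $\delta\le r/(48K)$. Put
$$\sigma=\frac{\theta}{\kappa\sqrt p},\qquad \iota=\frac{\delta^2}{26},\qquad \rho=\frac{5\iota}{P}.$$
For a center $u$, a number $Y$ and a vector $g$, define the triple
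$$S_u(Y,g)=Y\cdot\left(\frac g\sigma,\ \ \frac{gg^\top-I}{\sigma\kappa},\ \ \frac{(p+2-\|g\|^2)g}{\kappa}-\frac{(gg^\top-I)u}{\sigma\kappa}\right).\tag{1}$$

The algorithm works in local coordinates $x$, in which $\mathcal C$ contains the ball of radius $r$ about the origin. Let $\tilde f_t$ be the supremum of the supporting affine functions of $f_t$ at points of norm at most $r/2$. This function is convex on $\mathbb R^p$. It equals $f_t$ on the ball of radius $r/2$ and is at most $f_t$ on $\mathcal C$. The statistic of round $t$, at the center $u_t$, is
$$s_t=(a_t,A_t,b_t)=\mathbb E_{g\sim N(0,I)}\,S_{u_t}\big(\tilde f_t(u_t+\sigma g),g\big).\tag{2}$$

### 2.3 Private Follow the Corrected Leader

With full information, set
$$\Delta=\Delta'=P^{-1/2},\qquad Q_0=\sqrt{n/P}.$$
Choose a sufficiently large absolute constant $c_0$, and then a sufficiently large absolute constant $\lambda$. Define
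$$N=\frac{c_0p\Delta\ell^3}{\epsilon},\quad N'=\frac{c_0p^2\Delta'\ell^3}{\epsilon},\quad Q=\lambda\Big(Q_0+\frac{Nn^{1/4}}{\sqrt\sigma}+PN'\Big),\quad \eta=\frac{2K}{Q}.\tag{3}$$
Let $\tau$ be the largest power of two not exceeding $\min\{(Q/N)^2,2n\}$. Fix $w_0\in\mathcal C$ and let $\Psi(w)=P\|w-w_0\|^2$.

**Algorithm 1.** Set $\Lambda\leftarrow\Psi$. Repeat the following *phase* until $T$ rounds have been played.

1. Let $q\propto e^{-\Lambda}$ on $\mathcal C$, with mean $\mu$ and covariance $\Sigma$. Use the coordinates $w=\mu+\Sigma^{1/2}x$ during this phase.
2. Start a *phase tree* for triples, with norm bound $2\Delta'$. Divide the phase into *windows* of $\tau$ rounds. Each window gets a new *window tree* and a new white counter, both with norm bound $\Delta$. The counter uses $\omega=\sigma/(2\eta)$.
3. In each round $t$:
   - (a) Let $W$ be the sum of the totals released by the trees of this phase's completed windows. Let $U_t$ be $W$ plus the current window tree's estimate. Let $V_t$ be $W$ plus the white counter's current release. Put $u_t=-\eta U_t$.
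   - (b) Draw $g_t\sim N(0,I)$ and a fair coin. On heads (a *probe*), set $x_t=u_t+\sigma g_t$. On tails (a *correction*), set $x_t=-2\eta V_t-u_t$. Play $x_t$ if $\|x_t\|\le r/2$, and play the origin otherwise.
   - (c) Set $\hat s_t=(\hat a_t,\hat A_t,\hat b_t)\leftarrow s_t$.
   - (d) Scale the components down, if necessary, so that $\|\hat a_t\|\le\Delta$, $\|\hat A_t\|_F\le\Delta'$ and $\|\hat b_t\|\le\Delta'$. Give $\hat s_t$ to the phase tree. Give $\hat a_t$ to the window tree and the white counter.
   - (e) Let $s$ be the phase tree's estimate divided by $Q$. End the phase if $|s|\ge\delta$, if it has lasted $n$ rounds, or if $t=T$.
4. Set $\Lambda\leftarrow(1-\rho)\Lambda+\rho\Psi+m_s$, with $m_s$ regarded as a function of $w$. Subtract a constant so that $\min_{\mathcal C}\Lambda=0$.

### 2.4 Privacy and Utility Guarantees

**Theorem 4 (Privacy guarantee).** *Algorithm 1 is $\epsilon$-differentially private.*

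**Theorem 5 (Regret guarantee).** *Let $0<\epsilon\le1$, and let the costs be convex and $L$-Lipschitz on a compact convex set of diameter $D$. Against every adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le O(LD\sqrt T)+\tilde O\left(LD\,\frac{p^{3/2}T^{1/4}+p^{7/2}}{\epsilon}\right).$$
*The constant in the first term is absolute.*

The proofs are in Appendices B and C. In any fixed dimension, the nonprivate rate is thus attained even when $\epsilon$ is as small as $T^{-1/4}$ times a power of $\log T$.

## 3 Private Online Learning: Bandit Setting

Now assume that $|f_t|\le B$ on $\mathcal C$. No Lipschitz bound is needed. Rescale so that $B=1$ and $\mathcal C$ has diameter one.

**Algorithm 2.** Run Algorithm 1 with two changes.

1. In (3) and throughout the algorithm, use
$$\Delta=2\kappa\sqrt p/\sigma,\qquad \Delta'=4\sqrt p\,\Delta,\qquad Q_0=P^{3/2}\sqrt n/\sigma .$$
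2. In step 3(c), set $\hat s_t=2S_{u_t}(f_t(w_t),g_t)$ if the round is a probe and $\|g_t\|_\infty\le\kappa$. Otherwise set $\hat s_t=0$.

**Theorem 6 (Privacy and regret guarantee).** *Let $0<\epsilon\le1$, and let the costs be continuous and convex with $|f_t|\le B$. Algorithm 2 uses only bandit feedback and is $\epsilon$-differentially private. Against every adaptive adversary,*
$$\mathbb E[\mathrm{Regret}(T)]\le O\big(B(p\ell)^{5/2}\sqrt T\big)+\tilde O\left(B\,\frac{p^{3}T^{1/4}+p^{11/2}}{\epsilon}\right).$$

Privacy is proved in Appendix B, and the regret bound in Appendix D.

## 4 Open Questions

We have not determined the smallest $\epsilon$ for which the nonprivate rate is attainable against adaptive adversaries. For strongly convex costs with full information, it is natural to ask whether the coefficient of $\log T$ can also be made independent of $\epsilon$. Finally, our algorithms compute moments of log-concave densities, and Algorithm 1 also computes Gaussian integrals. It would be useful to obtain the same regret with the small space and update time of [TS13].

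## A Guarantees for the Aggregation Protocols

*Proof of Fact 2.* An input belongs to at most $h$ blocks, and changing it moves each block sum by at most $2\Delta$. This gives the density ratio. The norm of a noise vector has the Gamma distribution with shape $k$ and scale $6\Delta h/\epsilon$. It is therefore $O((k+\ell)\Delta\ell/\epsilon)$ except with probability $T^{-4}$. Take a union bound over the blocks, and add at most $h$ noise vectors for each estimate. ∎

*Proof of Lemma 3.* Let $\psi(z)=z^2/2$ for $|z|\le\kappa$, and $\psi(z)=\kappa|z|-\kappa^2/2$ otherwise. Let $e_1,\dots,e_\tau$ be the orthonormal Haar basis of $\mathbb R^\tau$. Draw $\zeta_1,\dots,\zeta_\tau\in\mathbb R^p$ with independent coordinates of density proportional to $e^{-\psi}$. Set $\xi_i=\sum_k e_k(i)\zeta_k$.

Conditioned on $[-\kappa,\kappa]$, each coordinate of $\zeta_k$ has the same law as a standard Gaussian conditioned on that interval. Both unconditioned laws put mass at most $e^{-\kappa^2/2}$ outside it. Part 1 follows from rotation invariance of the Gaussian.

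Changing input $j$ adds a vector $v$, with $\|v\|_1\le2\sqrt p\,\Delta$, to all releases after $j$. Consider the Haar coefficients of the step vector $\mathbf 1_{>j}$. Among the nonconstant basis vectors with support length $2^k$, at most one has a nonzero coefficient, and its size is at most $2^{k/2}/2$. The constant vector has coefficient at most $\sqrt\tau$. The absolute values of the coefficients thus sum to at most $3\sqrt\tau$.

Since $\psi$ is $\kappa$-Lipschitz, the log-density changes by at most $6\kappa\sqrt{p\tau}\,\Delta/\omega\le\epsilon/3$. Integrating out the later releases preserves this bound. ∎

## B Privacy Guarantee for Algorithms 1 and 2

*Proof of Theorem 4 and of the privacy claim in Theorem 6.* We have $\omega=\sigma Q/(4K)$ and $\sqrt\tau\le Q/N$. The condition in Lemma 3 therefore holds if $N\ge72K\kappa^2p\Delta/(\theta\epsilon)$, which is true for large $c_0$.

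Let the *transcript* consist of the coins, the vectors $g_t$, all released tree blocks and all releases of the white counters. It determines the phases, the coordinates, the centers $u_t$ and the actions. It suffices to prove that the transcript is private.

Fix a transcript. The clipped statistic $\hat s_t$ is a function of $f_t$ and the preceding entries of the transcript. Each released value is its own noise plus a function of earlier entries and the costs. Hence the density of the transcript is a data-independent factor times the product of the noise densities, evaluated at the released values minus the true sums.

Replacing one function $f_t$ changes only $\hat s_t$ in this expression. That statistic enters one phase tree, one window tree and one white counter. By Fact 2 and Lemma 3, the density changes by a factor of at most $e^{\epsilon}$. ∎

## C Regret Guarantee for Algorithm 1

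We begin with properties of the densities $q$ (Lemma 7). We then bound the competitor's cost from below in one round (Lemma 8) and over one phase (Lemma 10). Finally we add up the phases (Lemma 11). These lemmas apply to both algorithms. Constants in $O(\cdot)$ do not depend on $\lambda$ until $\lambda$ is fixed in Lemma 10.

### C.1 Log-concave Densities

We use two standard results.

- **Borell's inequality** [BGVV14, Theorem 2.4.6]. If $X$ is log-concave and $\phi$ is a seminorm, then $(\mathbb E\phi(X)^k)^{1/k}\le O(k)\,\mathbb E\phi(X)$ for $k\ge1$. Applied to $(X,1)$, this also covers $\|AX+b\|$.
- **The Brascamp–Lieb inequality** [BL76]. If $\Lambda(w)-P\|w\|^2$ is convex on $\mathcal C$, then the density proportional to $e^{-\Lambda}$ on $\mathcal C$ has covariance at most $I/(2P)$.

**Lemma 7.** *There are absolute constants $r,\theta,\delta\in(0,1)$ and $K\ge1$, with $\theta\le r/4$ and $\delta\le r/(48K)$, for which the following holds. Let $\Lambda$ be convex on $\mathcal C$ with minimum zero. Suppose that $X\sim q\propto e^{-\Lambda}$ has mean zero and identity covariance. Then:*

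1. *$\mathcal C$ contains the ball of radius $r$ about the origin.*
2. *$\|x\|\le10p+5\Lambda(x)$ for all $x\in\mathcal C$.*
3. *$\mathbb E e^{\gamma\Lambda(X)}\le(1-\gamma)^{-p}$ for $0\le\gamma<1$.*
4. *If $s=(a,A,b)$ and $|s|\le2\delta$, then*
$$-\tfrac12\ln\mathbb E e^{-2m_s(X)}+K\|a\|^2-\theta\|A\|_F\ \ge\ |s|^2 .$$

*Proof.* (1) For a unit vector $v$, Borell's inequality bounds $\mathbb E\langle v,X\rangle_+=\frac12\mathbb E|\langle v,X\rangle|$ below by an absolute constant $r$. So the support function of $\mathcal C$ is at least $r$ in every direction.

(2) Let $x\ne0$, $v=x/\|x\|$ and $\gamma=1/(2p+\Lambda(x))$. The slab $\{|\langle v,z\rangle|\le2\}$ has probability at least $3/4$. By convexity,
$$\Lambda((1-\gamma)z+\gamma x)\le\Lambda(z)+1\qquad(z\in\mathcal C).$$
The image of the slab under $z\mapsto(1-\gamma)z+\gamma x$ therefore has probability at least $\frac34(1-\gamma)^pe^{-1}\ge\frac18$. On this image, $\langle v,\cdot\rangle\ge\gamma\|x\|-2$. Chebyshev's inequality gives $\gamma\|x\|\le2+\sqrt8<5$.

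(3) If $\Lambda(x^*)=0$, then $(1-\gamma)\Lambda(x)\ge\Lambda((1-\gamma)x+\gamma x^*)$. Negate, exponentiate, integrate and change variables.

(4) Put $\nu=\|A\|_F+\|b\|$. Since $\mathbb E\|AX+b\|^2=\|A\|_F^2+\|b\|^2$, Borell's inequality gives $\mathbb E m_s(X)\ge c_1\nu$ for an absolute $c_1>0$. It also gives $\mathbb E m_s(X)^4=O(|s|^4)$, and $\mathbb E e^{4|\langle a,X\rangle|}\le2$ when $|s|$ is small enough.

Since $m_s(x)\ge\langle a,x\rangle$, Taylor's theorem gives
$$e^{-2m_s(x)}\le1-2m_s(x)+2m_s(x)^2e^{2|\langle a,x\rangle|}.$$
By Cauchy–Schwarz, $-\frac12\ln\mathbb E e^{-2m_s(X)}\ge c_1\nu-c_2|s|^2$ for an absolute $c_2$.

Take $K=2c_2+2$ and $\theta=\min\{c_1/2,r/4\}$. Take $\delta$ small enough for the estimates above, and at most $\min\{c_1/(4K),r/(48K)\}$. Then $(c_1-\theta)\nu\ge K\nu^2$. The left side of the claim is therefore at least $K(\|a\|^2+\nu^2)-c_2|s|^2\ge|s|^2$. ∎

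Step 4 of the algorithm preserves convexity of $\Lambda-\Psi$. So Lemma 7 applies in the coordinates of every phase, and $\Sigma\preceq I/(2P)$.

In these coordinates, $\tilde f_t$ is $G$-Lipschitz. With full information we may take $G=P^{-1/2}$. With bandit feedback we may take $G=4/r$, because $|f_t|\le1$ on the ball of radius $r$. In both cases,
$$G\le\Delta,\qquad \Delta\sqrt n=O(Q_0).\tag{4}$$

### C.2 One Round

**Lemma 8.** *Let $f$ be convex and $G$-Lipschitz on $\mathbb R^p$, and put $\bar f(z)=\mathbb Ef(z+\sigma g)$. Let $\|u\|\le1$ and $(a,A,b)=\mathbb E S_u(f(u+\sigma g),g)$. Then $a=\nabla\bar f(u)$, each of $\|a\|,\|A\|_F,\|b\|$ is at most $G$, and $\|\nabla^2\bar f\|_{\rm op}\le G/\sigma$ everywhere. Moreover, for every $x$,*
$$f(x)\ge\bar f(u)+\langle a,x-u\rangle+\|Ax+b\|-\sigma\kappa\operatorname{tr}A-2G(\|x\|+2)e^{-\kappa^2/4}.\tag{5}$$

*Proof.* Write $X=u+\sigma g$. Gaussian integration by parts gives
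$$\mathbb E[f(X)g]=\sigma\,\mathbb E\nabla f(X),\qquad \mathbb E[f(X)(gg^\top-I)]=\sigma\,\mathbb E[g\nabla f(X)^\top],$$
$$\mathbb E[g\langle\nabla f(X),\sigma g\rangle]=\mathbb E[f(X)(\|g\|^2-p-1)g].$$
Substituting in (1) yields
$$a=\mathbb E\nabla f(X),\qquad \kappa A=\mathbb E[g\nabla f(X)^\top]=\sigma\nabla^2\bar f(u),$$
$$\kappa b=\mathbb E\big[g\big(f(X)-f(0)-\langle\nabla f(X),X\rangle\big)\big].$$
The norm bounds follow from Bessel's inequality $\|\mathbb E[gZ]\|^2\le\mathbb EZ^2$ for scalar $Z$, together with $\mathbb E\|X\|^2\le4$ and $\kappa\ge10$. The Hessian formula holds at every center, so its bound does too.

For (5), consider the gap between $f$ and its tangent at $X$:
$$H=f(x)-f(X)-\langle\nabla f(X),x-X\rangle,\qquad 0\le H\le2G\|x-X\|.$$
The formulas above show that
$$\mathbb EH=f(x)-\bar f(u)-\langle a,x-u\rangle+\sigma\kappa\operatorname{tr}A,\qquad \mathbb E[gH]=-\kappa(Ax+b).$$
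For any unit vector $v$, nonnegativity of $H$ and Cauchy–Schwarz give
$$\frac{\mathbb E[\langle v,g\rangle H]}{\kappa}\le\mathbb EH+\mathbb E\Big[H\Big(\frac{\langle v,g\rangle}{\kappa}-1\Big)_+\Big]\le\mathbb EH+2G(\|x\|+2)e^{-\kappa^2/4}.$$
Taking the supremum over $v$ proves (5). ∎

### C.3 One Phase

For the regret analysis, replace all white-counter noise by independent standard Gaussians. By Lemma 3, this changes the law of the whole interaction by at most $2pT^2e^{-\kappa^2/2}$ in total variation. Since $|\mathrm{Regret}(T)|\le2T$, the expected regret changes by $O(1)$.

We may now regard $\xi_t$ as drawn in round $t$, after $f_t$ is chosen. Let $\bar c_t$ be the conditional expectation of $f_t(w_t)$ given $f_t$ and everything before round $t$.

Fix a phase. All sums below run over that phase. Let $\nu_j$ be the noise in the released total of window $j$. It is symmetric, and it is drawn when that window ends. Define the secret iterate $y_t$ by
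$$Z_t=\sum_{i<t}\hat a_i+\sum_{j\text{ completed before }t}\nu_j,\qquad y_t=-\eta Z_t.$$
Then $U_t-Z_t$ is the error of the current window tree, and $V_t=Z_t+\omega\xi_t$. A correction round therefore proposes
$$x_t=2y_t-u_t-\sigma\xi_t.\tag{6}$$
Let $Z_j^-$ be the value of $Z$ just before $\nu_j$ is added, and let $Z_{\rm end}$ be its final value.

**Claim 9.** *For large $\lambda$, the following hold in all phases with probability $1-O(1/T)$.*

1. *The errors of the window trees are at most $N$, and those of the phase trees are at most $N'$.*
2. *All partial sums of $\sum_j\nu_j$ and of $\eta\sum_j\langle\nu_j,Z_j^-\rangle$ have size $O(Q/\lambda)$. Also $\sum_j\|\nu_j\|^2\le Q^2/\lambda$.*
3. *$\|u_t\|,\|y_t\|\le r/12$ in every round, and the final triple satisfies $|s|\le2\delta$.*

*Proof.* Part 1 is Fact 2 with a union bound, for large $c_0$.

By the choice of $\tau$, either $\tau>n$ or $\tau>(Q/N)^2/2$. So a phase completes at most $J=2nN^2/Q^2$ windows. By (3),
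$$N\sqrt{\ell J}=\frac{\sqrt{2\ell n}\,N^2}{Q}\le\frac{\sqrt{2\ell}\,\sigma Q}{\lambda^2}\le\frac Q{\lambda^2}.\tag{7}$$
This gives the bound on $\sum_j\|\nu_j\|^2$.

Replace $\nu_j$ by zero when its norm exceeds $N$. By symmetry, the truncated vectors are martingale differences. In the scalar sum, also omit the terms with $\|\eta Z_j^-\|>1$.

The Azuma inequality in Euclidean space [Pin94] states that a martingale with at most $J$ increments of norm at most $N$ ever exceeds $z$ in norm with probability at most $2e^{-z^2/(2JN^2)}$. With a union bound over phases, both modified sums are $O(N\sqrt{\ell J})=O(Q/\lambda)$. By part 1, no truncation occurs.

If round $t$ belongs to the phase, then either it is the first round or the previous test found $|s|<\delta$. Hence $\|\sum_{i<t}\hat a_i\|\le\delta Q+N'$. Each of $N,N',\Delta,\Delta'$ is $O(Q/\lambda)$. So $Z_t$, $U_t$ and $Z_j^-$ have norm at most $2\delta Q$ when $\lambda$ is large.

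Multiplying by $\eta$ gives the bound $4K\delta\le r/12$. In particular, no term of the scalar sum was omitted. Finally, the last round increases $|s|$ by $O((\Delta'+N')/Q)\le\delta$. ∎

We also need the statistics to be accurate in each phase:
$$\begin{aligned}\Big\|\sum(\hat a_t-a_t)\Big\|+\Big\|\sum(\hat A_t-A_t)\Big\|_{\rm op}&=O\Big(\frac{Q}{\lambda P}\Big),\\ \Big\|\sum(\hat b_t-b_t)\Big\|+\Big|\sum\langle\hat a_t-a_t,y_t\rangle\Big|&=O\Big(\frac Q\lambda\Big).\end{aligned}\tag{8}$$
For Algorithm 1, the left sides vanish on the event of Claim 9, because Lemma 8 shows that no clipping occurs. Appendix D proves (8) for Algorithm 2.

**Lemma 10.** *Suppose that (8) and the conclusions of Claim 9 hold, and that $\lambda$ is large enough. If a phase ends with the triple $s=(a,A,b)$, then for all $x\in\mathcal C$,*
$$\frac1Q\sum_t\big(f_t(x)-\bar c_t\big)\ \ge\ m_s(x)+K\|a\|^2-\theta\|A\|_F-\iota\Big(1+\frac{\|x\|}P\Big).\tag{9}$$

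*Proof.* **Cancelling the tree noise.** Let $\bar f_t$ be the Gaussian smoothing of $\tilde f_t$, as in Lemma 8. The centers $u_t$ and $2y_t-u_t$ have norm at most $r/4$. If all coordinates of the Gaussian noise are at most $\kappa$ in absolute value, the perturbation has norm at most $\theta\le r/4$. The proposed point is then played, and its cost is $\tilde f_t(x_t)$.

The complementary event has conditional probability at most $2pe^{-\kappa^2/2}$. By (6) and Cauchy–Schwarz,
$$\bar c_t\le\tfrac12\bar f_t(u_t)+\tfrac12\bar f_t(2y_t-u_t)+O(G\sqrt p\,e^{-\kappa^2/4}).$$
Since $\|y_t-u_t\|\le\eta N$, the Hessian bound in Lemma 8 gives
$$\bar c_t\le\bar f_t(u_t)+\langle a_t,y_t-u_t\rangle+\frac G\sigma\eta^2N^2+O(G\sqrt p\,e^{-\kappa^2/4}).\tag{10}$$

Subtract (10) from (5), and use $f_t\ge\tilde f_t$ on $\mathcal C$. The terms linear in $u_t$ cancel. Now sum over the phase. By (3) and (4), the quadratic errors total at most
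$$\frac{4K^2nGN^2}{\sigma Q^2}\le\frac{4K^2G\sqrt n}{\lambda^2}=O(Q/\lambda).$$
The terms containing $e^{-\kappa^2/4}=(epT)^{-25}$ total $O(Q/\lambda)(1+\|x\|/P)$. Using the triangle inequality and $\sigma\kappa\operatorname{tr}M\le\theta\|M\|_F$, we obtain
$$\sum_t(f_t(x)-\bar c_t)\ge m_{\sum s_t}(x)-\theta\Big\|\sum A_t\Big\|_F-\sum\langle a_t,y_t\rangle-O\Big(\frac Q\lambda\Big)\Big(1+\frac{\|x\|}P\Big).\tag{11}$$

**The gain of the secret iterate.** Expanding $\|Z_{\rm end}\|^2$ one increment at a time gives
$$-\sum_t\langle\hat a_t,y_t\rangle=\frac\eta2\Big(\|Z_{\rm end}\|^2-\sum_t\|\hat a_t\|^2-\sum_j\|\nu_j\|^2\Big)-\eta\sum_j\langle\nu_j,Z_j^-\rangle .$$
By (4), $\sum\|\hat a_t\|^2\le n\Delta^2=O(Q^2/\lambda^2)$. Claim 9 bounds both terms involving $\nu_j$. It also gives $\|Z_{\rm end}-Qa\|=O(Q/\lambda)$ and $\|a\|\le2\delta$. With (8) and $\eta=2K/Q$, this shows that
$$-\sum_t\langle a_t,y_t\rangle\ge KQ\|a\|^2-O(Q/\lambda).\tag{12}$$

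**Passing to the released triple.** The phase tree's error is at most $N'\le Q/(\lambda P)$. Together with (8), this gives
$$|m_{\sum s_t}(x)-Qm_s(x)|=O(Q/\lambda)(1+\|x\|/P).$$
It also gives $\|\sum A_t-QA\|_F=O(Q/\lambda)$, since $\|M\|_F\le\sqrt p\,\|M\|_{\rm op}$. Substitute these bounds and (12) into (11). Taking $\lambda$ large enough that the total $O(1/\lambda)$ coefficient is at most $\iota$ proves (9). ∎

### C.4 Adding Up the Phases

**Lemma 11.** *If (8) holds in all phases with probability $1-O(1/T)$, then $\mathbb E[\mathrm{Regret}(T)]\le3PQ+O(1)$.*

*Proof.* Work on the event where Lemma 10 applies to every phase. Consider a phase that starts with density $q\propto e^{-\Lambda}$ and ends with density $q'$. Put $\varphi=m_s-\rho\Lambda+\rho\Psi$, so that
$$q'=\frac{qe^{-\varphi}}{\mathbb E_qe^{-\varphi}}.$$

Lemma 7(2) gives $\iota(1+\|x\|/P)\le11\iota+\rho\Lambda(x)$. Also $0\le\rho\Psi\le5\iota$. The right side of (9) is therefore at least
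$$\varphi(x)+K\|a\|^2-\theta\|A\|_F-16\iota .$$
By Cauchy–Schwarz and Lemma 7(3),
$$\ln\mathbb E_qe^{-\varphi}\le\tfrac12\ln\mathbb E_qe^{-2m_s}+\tfrac12\ln\mathbb E_qe^{2\rho\Lambda}\le\tfrac12\ln\mathbb E_qe^{-2m_s}+10\iota .$$
Now write $\varphi=\ln(q/q')-\ln\mathbb E_qe^{-\varphi}$. Apply Lemma 7(4) and $26\iota=\delta^2$. For every $w\in\mathcal C$, we get
$$\frac1Q\sum_{t\in\text{phase}}(f_t(w)-\bar c_t)\ \ge\ \ln\frac{q(w)}{q'(w)}+|s|^2-\delta^2.\tag{13}$$

A phase that ends with $|s|\ge\delta$ has $|s|^2-\delta^2\ge0$, so the number of such phases does not matter. There are at most $T/n+1\le P+1$ other phases, and $(P+1)\delta^2\le P$. Summing (13) gives
$$\sum_{t=1}^T(\bar c_t-f_t(w))\le Q\Big(P+\ln\frac{q_{\rm last}(w)}{q_{\rm first}(w)}\Big)\qquad\text{for all }w\in\mathcal C.$$

Since $0\le\Psi\le P$, we have $q_{\rm first}\ge e^{-P}/\operatorname{vol}(\mathcal C)$. Let $w^*$ minimize $\sum_tf_t$. The set $w^*+(\mathcal C-w^*)/T$ has volume $T^{-p}\operatorname{vol}(\mathcal C)$. It therefore contains a point $w$ with $q_{\rm last}(w)\le T^p/\operatorname{vol}(\mathcal C)$. By convexity, $\sum_tf_t(w)\le\sum_tf_t(w^*)+2$. Hence
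$$\sum_t\bar c_t-\sum_tf_t(w^*)\le3PQ+2.$$
Outside our event, the left side is at most $2T$. Since $\mathbb E\bar c_t=\mathbb Ef_t(w_t)$, the lemma follows. ∎

*Proof of Theorem 5.* With full information,
$$PQ_0=\sqrt{nP}\le\sqrt{2T},\qquad N=\tilde O(\sqrt p/\epsilon),\qquad N'=\tilde O(p^{3/2}/\epsilon).$$
Also $n^{1/4}/\sqrt\sigma=\tilde O(T^{1/4})$. By (3),
$$PQ=O(\sqrt T)+\tilde O\big((p^{3/2}T^{1/4}+p^{7/2})/\epsilon\big).$$
Apply Lemma 11 and restore the scale $LD$. ∎

## D Regret Guarantee for Algorithm 2

*Proof of the regret bound in Theorem 6.* We verify (8). Call a round *regular* if $\|u_t\|,\|y_t\|\le r/12$. This is determined before the round's coin and Gaussian vectors are drawn. On the event of Claim 9 every round is regular, so it suffices to bound the sums over regular rounds.

**No clipping occurs.** Consider a regular probe with $\|g_t\|_\infty\le\kappa$. The observed value is $\tilde f_t(u_t+\sigma g_t)\in[-1,1]$. By (1),
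$$\|\hat a_t\|\le\Delta,\qquad\|\hat A_t\|_F\le2\sqrt p\,\Delta,\qquad\|\hat b_t\|\le3\sqrt p\,\Delta .$$
Step 3(d) therefore changes nothing.

**The bias is negligible.** The adversary chooses $f_t$ before the coin and $g_t$ are drawn. The conditional mean of $\hat s_t$ is thus the expectation in (2), restricted to $\|g\|_\infty\le\kappa$. We have $|\tilde f_t(x)|\le1+G\|x\|$, so the integrand in (2) has $L^2$ norm $O(\kappa p^{3/2})$. By Cauchy–Schwarz, the bias is $O(\kappa p^2e^{-\kappa^2/4})$ per round. Its total is within the bounds in (8).

**The fluctuations are small.** Fix unit vectors $v,v'$. Since the observed value is bounded, the variables
$$\langle v,\hat a_t\rangle,\qquad\langle v,\hat A_tv'\rangle,\qquad\langle\hat a_t,y_t\rangle$$
have conditional subexponential norm $O(1/\sigma)$. On $\|g_t\|_\infty\le\kappa$ we have $|p+2-\|g_t\|^2|\le\kappa^2p$. So $\langle v,\hat b_t\rangle$ has conditional subexponential norm $O(\kappa p+1/\sigma)=O(P/\sigma)$.

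Bernstein's martingale inequality bounds a sum of at most $n$ centered increments, each of conditional subexponential norm $\beta$, by $O(\beta(\sqrt{nz}+z))$ except with probability $2e^{-z}$. Take $z$ to be a large constant times $P$. Take a union bound over all phases and their lengths, and over $v,v'$ in a $1/4$-net of the sphere with at most $9^p$ points.

With probability $1-O(1/T)$, the centered sums in the first line of (8) are
$$O\Big(\frac{\sqrt{nP}+P}{\sigma}\Big),$$
and those in the second line satisfy $P$ times this bound. We have $P\sqrt{nP}/\sigma=Q_0$ and $P^2/\sigma\le PN'$. By (3), both lines of (8) follow.

**The final bound.** With the bandit parameters,
$$PQ_0=O\big((p\ell)^{5/2}\sqrt T\big),\qquad N=\tilde O(p^2/\epsilon),\qquad N'=\tilde O(p^{7/2}/\epsilon).$$
Therefore
$$PQ=O\big((p\ell)^{5/2}\sqrt T\big)+\tilde O\big((p^3T^{1/4}+p^{11/2})/\epsilon\big).$$
Apply Lemma 11 and restore the scale $B$. ∎
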